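\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.8in,9.3in},centering]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Rot}{Rot}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\sc Geodesic Mixed Effects Models with Exponentially Small\\[3pt] Noise Bias from Three Visits per Subject}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a geodesic mixed effects model each subject follows a random geodesic, which is seen at a few random times through random perturbation maps. For errors of size $\alpha_n$, Bhattacharjee and M\"uller estimate the fixed effects at the rate $\alpha_n^{1/2}$, which under their conditions is slower than $n^{-1/4}$. We show that on convex subsets of analytic Riemannian manifolds three visits per subject suffice to remove the effect of smooth perturbations to every order. The laws of the perturbations and of the random effects are both unknown. For analytic perturbation maps with exponential tails the rate is $n^{-1/2}+\exp(-c_0/\alpha_n)$, so the parametric rate is reached at noise levels of order $1/\log n$. A lower bound on the sphere shows that the exponent is optimal up to a factor of order $\log(1/\alpha_n)$. Without smoothness of the perturbations the same estimator attains $n^{-1/2}+\alpha_n^2$. In every compact uniquely geodesic space, four visits give consistency at a fixed noise level when the perturbation kernel is continuous and injective.
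\end{abstract}

\noindent KEY WORDS: Random effects; Random objects; Measurement error; Fr\'echet regression; Minimum distance estimation; Minimax lower bound.

\section{Introduction}

Many longitudinal studies record directions, shapes or covariance matrices. Means of such random objects are defined by minimizing expected squared distances, and their dependence on covariates can be described by Fr\'echet regression (Petersen and M\"uller, 2019). Measurement error creates a difficulty here that is absent in linear spaces. Errors that are centered at the true objects can shift the Fr\'echet mean of these objects. When each subject is seen only a few times, this bias does not diminish as subjects are added.

Bhattacharjee and M\"uller (2025), hereafter BM, introduced a mixed effects model in which the subject-specific trajectories are geodesics. They fit one geodesic per subject and regress the fitted endpoints on baseline covariates. Their main result (Theorem 3 of the arXiv version) gives the rate $\alpha_n^{1/2}$ for the fixed effects, where the error size satisfies $\alpha_n\to0$ and $n\alpha_n^2\to\infty$. Other work on longitudinal objects includes parametric models (Schiratti et al., 2017), principal components (Dai et al., 2021) and consistent prediction in general metric spaces (Matabuena and C\'amara, 2026). Chang and Hu (2026) obtain minimax rates for the mean of manifold-valued curves. They assume that the noisy responses are centered at the population mean, and they point out that centering at the latent responses does not imply this. The bias studied here is thus excluded from their model.

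For Euclidean data, bias expansions in the error variance are classical (Chesher, 1991). The closest higher-order result is that of Evdokimov and Zeleneev (2023), who correct moment conditions recursively up to a fixed order $J$ and obtain root-$n$ estimators for errors of size $o(n^{-1/(2J+2)})$. There the error law enters through finitely many parameters, which are subject to an identification condition. Small nonclassical errors are studied in Evdokimov and Zeleneev (2024). Our goal is to remove the bias to an order that grows with $n$, in a curved space, for an unknown error law that varies with location, and without any density or smoothness condition on the law of the random effects.

The starting point is visible in the linear model $Y_j=(1-T_j)\nu_0+T_j\nu_1+e_j$. For three equally spaced times,
\[
Y_2-\tfrac12(Y_1+Y_3)=e_2-\tfrac12e_1-\tfrac12e_3 .
\]
Such residuals are a standard source of information about additive errors in panel data (Arellano and Bonhomme, 2012). The middle error has coefficient one, while the squares of the other coefficients add up to $1/2$. Since the errors are centered, only terms of degree at least two in them matter, and in these terms the middle error dominates. We turn this into a contraction that survives curvature and location-dependent errors, and iterate it about $1/\alpha_n$ times. Iteration on shrinking complex domains is a device from analysis (Nirenberg, 1972; Neishtadt, 1984). Fitting the latent law and the error law jointly by minimum distance follows Neumann (2007), who treated additive errors.

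Section 2 describes the spaces, the perturbations and the model. Section 3 presents the estimator, its rate, a lower bound, and a consistency result for general geodesic spaces. Section 4 discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

\section{Preliminaries and Model}

\subsection{Preliminaries on metric spaces}

Let $(\M,d)$ be a compact uniquely geodesic space. For $g=(\nu_0,\nu_1)\in\M^2$, let $\gamma_g:[0,1]\to\M$ be the constant speed geodesic from $\nu_0$ to $\nu_1$. Pairs are compared in the $\ell_2$ product metric $d_\M$. The rates require the following structure, where $\Exp$ and $\Log$ are the Riemannian exponential and logarithm.
\begin{itemize}
\item[(G)] $\M$ is a geodesically convex subset of an open set $\mathcal O\subset\R^D$ with a real analytic Riemannian metric. Any two points of $\mathcal O$ are joined by a unique minimizing geodesic, and $\Log_xy$ is real analytic on $\mathcal O^2$. The endpoints of the latent geodesics lie in a known compact, geodesically convex subset $\M_0$ of the interior of $\M$.
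\end{itemize}
We put $\G=\M_0^2$. Tangent vectors are written in coordinates. The symbols $|\cdot|$ and $\dist$ refer to the Euclidean norm of real or complex coordinates, and matrices carry the operator norm.

\smallskip\noindent\textit{Example 1: Spheres.} Closed caps of radius less than $\pi/2$ qualify, with $\mathcal O$ an open hemisphere in normal coordinates.

\smallskip\noindent\textit{Example 2: Positive definite matrices.} Compact convex sets with nonempty interior qualify for the Frobenius, square root, log-Euclidean and affine-invariant metrics. So do small balls for the Bures--Wasserstein metric, or for any other analytic metric.

\subsection{Preliminaries on noisy trajectories}

A perturbation map (Chen and M\"uller, 2022) is a random map $\PP:\M\to\M$ such that each $x\in\M$ is the unique minimizer of $\mu\mapsto\E d^2(\PP(x),\mu)$. Under (G) we describe it by the error field $\xi(x)=\Log_x\PP(x)$. The first-order condition gives $\E\xi(x)=0$ at interior points.

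Fix $r>0$ such that the closed $r$-neighborhood of $\M_0$ in $\R^D$ lies in the interior of $\M$, and let $\UU=\{x\in\CC^D:\dist(x,\M_0)<r\}$. One family of norms will cover both finite smoothness and analyticity. Let $\Omega$ be a bounded open set in a complex Euclidean space, and let $f$ be a $C^m$ function on the real points of $\Omega$. A \emph{substitute} for $f$ at a real point $x$ is a holomorphic function $f_x$ on $\Omega$ that has the same derivatives as $f$ at $x$, of orders $0,\dots,m$. Define
\begin{equation}\label{norm}
\|f\|_{m,\Omega}=\sup_{x\in\Omega\text{ real}}\ \inf_{f_x}\ \sup_\Omega|f_x| .
\end{equation}
Taylor polynomials are substitutes, so for fixed $m$ this is at most a multiple of the $C^m$ norm. If $f$ extends holomorphically to $\Omega$, it is at most $\sup_\Omega|f|$ for every $m$.

Put $q=2D+4$ and $m_k=q+2k+4$. For an integer $k\ge1$ and $\tau>0$, let $\K(k,\tau)$ be the set of laws of perturbation maps with
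\[
\E\exp\big(\|\xi\|_{m_k,\UU}/\tau\big)\le2 .
\]
We call a perturbation \emph{analytic of size $\alpha$} if $\xi$ extends holomorphically to $\UU$ and $\E\exp(\sup_\UU|\xi|/\alpha)\le2$. Its law then belongs to $\K(k,\tau)$ for all $k$ and all $\tau\ge\alpha$. A typical example is a linear combination of analytic vector fields with small, centered, sub-exponential coefficients. The coefficients may be dependent, skewed or discrete, and the vector fields need not be known.

\subsection{Random effects model for $\M$-valued data}

Subject $i$ has a covariate $Z_i$ in a compact set $\mathcal S\subset\R^p$ and latent endpoints $g_i=(\nu_{i0},\nu_{i1})$. We observe $Z_i$, the times $T_{ij}\in[0,1]$ and
\[
Y_{ij}=\PP_{ij}\big(\gamma_{g_i}(T_{ij})\big),\qquad j=1,\dots,n_i,\quad i=1,\dots,n,
\]
where the $n_i$ are nonrandom. The law of the perturbation maps may depend on $n$.
\begin{itemize}
\item[(A1)] The pairs $(Z_i,g_i)$, the times $T_{ij}$ and the maps $\PP_{ij}$ form three independent i.i.d.\ families. The times have law $F$, and $\Sigma=\mathrm{var}(Z_1)$ is invertible.
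\item[(A2)] $\E d^2(Y_{11},\gamma_{g_1}(T_{11}))=O(\alpha_n^2)$, with $\alpha_n\to0$.
\item[(A3)] $n_i\ge3$ for all $i$, and the support of $F$ contains a nondegenerate interval.
\end{itemize}
Assumptions (A1) and (A2) come from BM. If only a fixed fraction of the subjects has three visits, our results apply to that subsample. The fixed effect at $z\in\mathcal S$ is $\zeta_\oplus(z)=(\zeta_0(z),\zeta_1(z))$, where
\begin{equation}\label{target}
\zeta_l(z)=\argmin_{\mu\in\M}M_l(\mu),\qquad M_l(\mu)=\E\big[s(Z_1,z)\,d^2(\mu,\nu_{1l})\big],\qquad l=0,1,
\end{equation}
and $s(z',z)=1+(z'-\E Z_1)^\top\Sigma^{-1}(z-\E Z_1)$. We write $\hat s$ for the weight obtained from the sample mean and sample covariance of the $Z_i$.

\section{Estimation and theory}

We keep the second regression step of BM and replace the separate first-step fits by one joint fit. Let $O_i=(T_{ij},Y_{ij})_{j=1}^3\in\R^{3D+3}$. For a finite signed measure $Q$ on this space, let $\|Q\|_*$ be the supremum of $|\int f\,dQ|$ over the unit ball of the Sobolev space $H^q(\R^{3D+3})$. This is a Hilbert norm, of the kind known as a maximum mean discrepancy (Gretton et al., 2012). Since $q>(3D+3)/2+2$, the unit ball is bounded in $C^2$.

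Let $\Pi(g,K,F')$ be the law of three visits of a subject with endpoints $g$, when the perturbation maps have law $K$ and the times have law $F'$. Let $\hat F$ be the empirical law of $T_{11},\dots,T_{n1}$. Write $Z_{i1},\dots,Z_{ip}$ for the components of $Z_i$, put $Z_{i0}=1$, and define
\[
\mathcal C_n(g_1',\dots,g_n',K)=\sum_{u=0}^p\Big\|\frac1n\sum_{i=1}^nZ_{iu}\big\{\delta_{O_i}-\Pi(g_i',K,\hat F)\big\}\Big\|_* .
\]
Given tuning parameters $(k,\tau)$, let $(\hat g_1,\dots,\hat g_n,\hat K)$ minimize $\mathcal C_n$ over $\G^n\times\K(k,\tau)$ to within $1/n$. With $\hat g_i=(\hat\nu_{i0},\hat\nu_{i1})$, the estimator is $\hat\zeta_\oplus(z)=(\hat\zeta_0(z),\hat\zeta_1(z))$, where
\begin{equation}\label{est}
\hat\zeta_l(z)\in\argmin_{\mu\in\M}\hat M_l(\mu),\qquad \hat M_l(\mu)=\frac1n\sum_{i=1}^n\hat s(Z_i,z)\,d^2(\mu,\hat\nu_{il}).
\end{equation}
An individual $\hat g_i$ need not be close to $g_i$. Only the weighted empirical distribution of the fitted geodesics matters. The next lemma controls this distribution, and it allows signed measures because the weights can be negative.

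\begin{lem}\label{stab}
Assume (G) and (A3). There are a constant $C_0$ and a weak neighborhood $\mathcal N$ of $F$, depending only on the space, $\M_0$, $r$ and $F$, with the following property. Let $k\ge1$, $\tau>0$, $K,K'\in\K(k,\tau)$ and $F'\in\mathcal N$. Let $\sigma,\sigma'$ be signed measures on $\G$ of total variation at most one, and put
\[
Q=\int\Pi(g,K,F')\,\sigma(dg),\qquad Q'=\int\Pi(g,K',F')\,\sigma'(dg).
\]
Then for $l=0,1$ and all $\mu,\mu'\in\M$,
\[
\Big|\int\big\{d^2(\mu,\nu_l)-d^2(\mu',\nu_l)\big\}\,d(\sigma-\sigma')\Big|\le C_0\big\{\|Q-Q'\|_*+(C_0k\tau)^k\big\}\,d(\mu,\mu').
\]
\end{lem}

The coefficient of $\|Q-Q'\|_*$ does not depend on $k$. Removing more orders of bias therefore does not inflate the stochastic error, which leads to our main result.

\begin{thm}\label{main}
Assume (G), (A1), (A3) and condition (R) in the Appendix. Let $k$ and $\tau$ depend on $n$ in an arbitrary nonrandom way. Then
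\[
d_\M\big(\hat\zeta_\oplus(z),\zeta_\oplus(z)\big)=O_P\big(n^{-1/2}+(C_0k\tau)^k+\beta_n\big),
\]
where $\beta_n=0$ if the perturbation law belongs to $\K(k,\tau)$, and $\beta_n=\E d^2(Y_{11},\gamma_{g_1}(T_{11}))$ otherwise. The bound is uniform over perturbation laws, and over conditional laws of $g_1$ given $Z_1$ that satisfy (R) with a common constant.
\end{thm}

\begin{cor}\label{rates}
Under the assumptions of Theorem \ref{main}, let $c_0=1/(3C_0)$ and $\alpha_n\to0$.
\begin{itemize}
\item[(i)] If the perturbations are analytic of size $\alpha_n$, then $k=\lfloor c_0/\alpha_n\rfloor$ and $\tau=\alpha_n$ give
\[
d_\M\big(\hat\zeta_\oplus(z),\zeta_\oplus(z)\big)=O_P\big(n^{-1/2}+\exp(-c_0/\alpha_n)\big).
\]
If also $\alpha_n\le c_0/\lceil\log n\rceil$, then $k=\lceil\log n\rceil$ and $\tau=c_0/k$ give the rate $n^{-1/2}$, without knowledge of $\alpha_n$.
\item[(ii)] Suppose that on the interior of $\M$ we have $|\xi|\le\alpha_n$, and that each derivative of $\xi$ is bounded there by a nonrandom constant independent of $n$. For any fixed integer $J\ge1$, the choice $k=3J$, $\tau=\alpha_n^{1/3}$ gives the rate $n^{-1/2}+\alpha_n^J$.
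\item[(iii)] If the perturbations satisfy only (A2), then $k=\lceil\log n\rceil$ and $\tau=c_0/k$ give the rate $n^{-1/2}+\alpha_n^2$.
\end{itemize}
\end{cor}

At $\alpha_n=c_0/\lceil\log n\rceil$, the rate of BM is $(\log n)^{-1/2}$, whereas (i) gives $n^{-1/2}$. The term $\alpha_n^2$ in (iii) is the usual second-order bias. Part (iii) shows that, under (G) and (A3), the estimator improves on $\alpha_n^{1/2}$ even when the smoothness it is designed for is absent. Conditions (K1) and (K2) of BM, which concern the first-step objective functions, are not needed.

The exponential term in (i) cannot be removed, even if the perturbation law is known.

\begin{thm}\label{lower}
Let $\M$ and $\M_0$ be concentric caps of radii $\pi/5$ and $\pi/8$ in the unit sphere $S^2$, let $r$ be sufficiently small, and fix $\bar m\ge3$. There is a constant $C$ such that the following holds for all small $\alpha>0$. There are an analytic perturbation of size $\alpha$ and two laws of $g_1$, independent of $Z_1$, that generate the same distribution of the data whenever all $n_i\le\bar m$, while their fixed effects are at distance at least
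\[
\exp\{-C\alpha^{-1}\log(1/\alpha)\}.
\]
Both laws satisfy (R) with a constant independent of $\alpha$.
\end{thm}

For every sample size, any estimator therefore errs by at least half this distance, with probability at least $1/2$, under one of the two laws. With a bounded number of visits and analytic perturbations on this cap, uniform root-$n$ estimation is thus possible if $\alpha_n\le c_0/\lceil\log n\rceil$, and impossible if $\alpha_n\log n/\log\log n\to\infty$.

The perturbation used for Theorem \ref{lower} erases some frequencies of the latent law. When such a loss of information is ruled out, consistency requires neither small errors nor a manifold structure. Let $K_x$ be the law of $\PP(x)$.

\begin{thm}\label{general}
Let $\M$ be any compact uniquely geodesic space. Assume (A1), that $n_i\ge4$, that $0$ and $1$ lie in the support of $F$, and that the minimizers in \eqref{target} are unique. Suppose the perturbation law does not depend on $n$, the map $x\mapsto K_x$ is weakly continuous, and $\sigma\mapsto\int K_x\,\sigma(dx)$ is injective on finite signed measures. Then $\zeta_\oplus(z)$ has a consistent estimator that does not use knowledge of the perturbation law.
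\end{thm}

This covers compact convex sets of univariate distributions or of phylogenetic trees. Injectivity holds, for instance, if $\PP$ is the identity with probability greater than $1/2$. Its use for identification is due to Hu and Schennach (2008). Our argument is a continuous version of the result of Vandermeulen and Scott (2019) that groups of four observations determine a finite mixture with linearly independent components.

\section{Concluding remarks}

Three noisy visits determine an individual geodesic only up to the size of the errors. Pooled across subjects, they determine the fixed effects up to sampling error and a bias that is exponentially small for analytic perturbations.

Theorem \ref{main} concerns a new estimator, and its geometric setting is narrower than that of BM. It does not cover spaces with singularities, infinite-dimensional spaces, or designs with only two visits. For the first two we have only the consistency in Theorem \ref{general}. We have not closed the logarithmic gap between the exponents in Corollary \ref{rates}(i) and Theorem \ref{lower}. The constants have not been optimized, and the numerical minimization of $\mathcal C_n$ remains to be studied.

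\section*{A. Technical assumption on second-step Fr\'echet regression}

\begin{itemize}
\item[(R)] There is $c_R>0$ such that $M_l(\mu)-M_l(\zeta_l(z))\ge c_R\,d^2(\mu,\zeta_l(z))$ for all $\mu\in\M$ and $l=0,1$.
\end{itemize}
BM assume this inequality near $\zeta_l(z)$ in their (R2), and that the minimum is well separated in their (R0). Since $\M$ is bounded, these two conditions imply (R).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Rev. Econ. Stud.} 79, 987--1020.

Bhattacharjee, S. and M\"uller, H.-G. (2025). Geodesic mixed effects models for repeatedly observed/longitudinal random objects. \emph{J. Amer. Statist. Assoc.} 120, 1879--1892. arXiv:2307.05726.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

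Chen, Y. and M\"uller, H.-G. (2022). Uniform convergence of local Fr\'echet regression, with applications to locating extrema and time warping for metric space valued trajectories. \emph{Ann. Statist.} 50, 1573--1592.

Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.

Dai, X., Lin, Z. and M\"uller, H.-G. (2021). Modeling sparse longitudinal data on Riemannian manifolds. \emph{Biometrics} 77, 1328--1341.

Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.

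Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. \emph{Constr. Approx.} 6, 1--20.

Matabuena, M. and C\'amara, M. (2026). Random-effects algorithm for random objects in metric spaces. arXiv:2605.02693.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48, 133--139.

Neumann, M. H. (2007). Deconvolution from panel data with unknown error distribution. \emph{J. Multivariate Anal.} 98, 1955--1968.

Nirenberg, L. (1972). An abstract form of the nonlinear Cauchy--Kowalewski theorem. \emph{J. Differential Geom.} 6, 561--576.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

Schiratti, J.-B., Allassonni\`ere, S., Colliot, O. and Durrleman, S. (2017). A Bayesian mixed-effects model to learn trajectories of changes from repeated manifold-valued observations. \emph{J. Mach. Learn. Res.} 18, 1--33.

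Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
\par}

\newpage
\section*{Supplementary Materials}

\section*{S.1. Preparations for Lemma \ref{stab}}

In S.1 and S.2, constants depend only on the space, $\M_0$, $r$ and $F$. They never depend on $k$, $\tau$ or the order $m$ of a norm. The value of $C$ may change from line to line.

\subsection*{S.1.1. Rules for the norm}

By Montel's theorem the infimum in \eqref{norm} is attained. For fixed $x$ it is a norm on the finite-dimensional space of Taylor coefficients at $x$. We use three rules.
\begin{itemize}
\item[(N1)] The norm \eqref{norm} dominates $\sup|f|$, increases with $m$ and $\Omega$, and is submultiplicative. The norm of an average is at most the average of the norms.
\item[(N2)] If the $\eps$-neighborhood of $\Omega'$ lies in $\Omega$, then $\|\nabla f\|_{m-1,\Omega'}\le C\eps^{-1}\|f\|_{m,\Omega}$. This is Cauchy's estimate applied to $f_x$.
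\item[(N3)] Let $\Phi$ be a real $C^m$ map that has, at each real $x\in\Omega'$, a substitute $\Phi_x$ mapping $\Omega'$ into $\Omega$. Then $\|f\circ\Phi\|_{m,\Omega'}\le\|f\|_{m,\Omega}$, because $f_{\Phi(x)}\circ\Phi_x$ is a substitute for $f\circ\Phi$ at $x$.
\end{itemize}

\subsection*{S.1.2. Five time windows}

To each $a\in\{0,\pm1,\pm4\}$ assign a weight $w_a=2+a^2$ and two partners $b,c$ as follows. The coefficients are determined by $\lambda_{ab}+\lambda_{ac}=1$ and $\lambda_{ab}b+\lambda_{ac}c=a$.
\[
\begin{array}{c|c|c|c}
a&(b,c)&(\lambda_{ab},\lambda_{ac})&(\lambda_{ab}^2w_b+\lambda_{ac}^2w_c)/w_a\\\hline
0&(-1,1)&(1/2,\,1/2)&3/4\\
\pm1&(0,\pm4)&(3/4,\,1/4)&3/4\\
\pm4&(\pm1,\mp4)&(8/5,\,-3/5)&59/75
\end{array}
\]
With $\bar\lambda_{aj}=1.01|\lambda_{aj}|$, the last column gives
\begin{equation}\label{contract}
\bar\lambda_{ab}^2w_b+\bar\lambda_{ac}^2w_c\le0.81\,w_a .
\end{equation}
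Take $t^*$ in the interior of the support of $F$. For small $h>0$, the five intervals $I_a=[t^*+ha-h^2,\,t^*+ha+h^2]$ are disjoint and lie in this interior.

Fix $a$ and consider three observations $(t_j,y_j)$, $j=a,b,c$. We fit a geodesic through the observations $b$ and $c$ and take the residual of observation $a$:
\[
G=(G_0,G_1),\qquad G_l=\Exp_{y_b}\Big(\frac{l-t_b}{t_c-t_b}\Log_{y_b}y_c\Big),\qquad R=\Log_{\gamma_G(t_a)}y_a .
\]
Let $E_a$ be the compact set of noiseless triples, those with $t_j\in I_j$ and $y_j=\gamma_g(t_j)$ for some $g\in\G$. The statistic $\Gamma_a=(t_a,G,R)$ is real analytic near $E_a$. Inserting $y_j=\Exp_{\gamma_g(t_j)}e_j$ turns it into a map
\[
\Theta(t_a,t_b,t_c,g,e_a,e_b,e_c)=(t_a,G,R).
\]
This map extends holomorphically, with bounded derivative, to a complex neighborhood of $I_a\times I_b\times I_c\times\G\times\{0\}$. If $e_b=e_c=0$ the fit is exact, so $\Theta=(t_a,g,e_a)$. This identity holds for real arguments and hence also for complex ones.

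Now let $j\in\{b,c\}$, and let $e_j=e$ be the only nonzero error. Then $R=\Lambda_je$, where the holomorphic matrix $\Lambda_j$ is the average of $\partial R/\partial e_j$ over the segment from $0$ to $e$. At $e=0$ we have $\Lambda_j=-\partial\gamma_G(t_a)/\partial y_j$, and
\[
\gamma_G(t_a)=\Exp_{y_b}(u\Log_{y_b}y_c),\qquad u=\frac{t_a-t_b}{t_c-t_b}.
\]
At $y_b=y_c$, the derivatives of this expression in $y_b$ and $y_c$ are $(1-u)I$ and $uI$. As $h\to0$, we have $u\to\lambda_{ac}$ and $|y_b-y_c|\to0$ uniformly on $E_a$. Thus $\Lambda_j\to-\lambda_{aj}I$ uniformly at $e=0$. We fix $h$, and then shrink the complex neighborhood, so that on it
\begin{equation}\label{lambda}
|\Lambda_j|\le\bar\lambda_{aj},\qquad |G-g|\le C_1|e|,\qquad j=b,c .
\end{equation}

Choose smooth nonzero functions $\chi_a\ge0$ supported in $I_a$. Let $\mathcal N$ consist of the laws $F'$ with $\int\chi_a\,dF'>\frac12\int\chi_a\,dF$ for all five $a$. For $F'\in\mathcal N$, let $F_a$ be the probability measure proportional to $\chi_a\,dF'$.

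\subsection*{S.1.3. Domains}

Put $A_a=A/\sqrt{w_a}$, with $A$ so large that all $A_a\ge\max(1,10C_1)$. For complex arguments define
\begin{gather*}
\omega_a(t,g,e)=\dist\big((t,g),I_a\times\G\big)+A_a|e|,\\
\Omega_a(\rho)=\{(t,g,e):\omega_a(t,g,e)<\rho\},\qquad \Omega_*(\rho)=\{g:\dist(g,\G)<\rho\}.
\end{gather*}
Fix $\rho_0\in(0,1]$ so small that three conditions hold.
\begin{itemize}
\item The neighborhood in \eqref{lambda} contains all points whose arguments $t_j$, $g$, $e_j$ are within $10\rho_0$ of $I_j$, $\G$ and $0$, respectively.
\item For every $t\in[0,1]$, the map $g\mapsto\gamma_g(t)$ is holomorphic from $\Omega_*(10\rho_0)$ into $\UU$.
\item The maps $g\mapsto\nabla_\mu d^2(\mu,\nu_l)$ are holomorphic and bounded on $\Omega_*(10\rho_0)$, uniformly in $\mu\in\M$.
\end{itemize}

For $j\in\{a,b,c\}$, let $\Theta_j^0(t,g,e)$ be $\Theta$ with $(t_j,e_j)=(t,e)$, the other two errors zero, and the other two times fixed in their intervals. Thus $\Theta_a^0$ is the identity, and we put $\Lambda_a=I$. Also put $\Theta_*^0(g)=(t_a,g,0)$ with $t_a\in I_a$ fixed. We claim that
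\begin{equation}\label{invariant}
\Theta_j^0\big(\Omega_j(\rho)\big)\subset\Omega_a(\rho),\qquad j\in\{*,a,b,c\},\quad\rho\le10\rho_0 .
\end{equation}
This is clear for $j=*$ and $j=a$. For $j=b,c$, inequality \eqref{contract} gives $\bar\lambda_{aj}A_a\le0.9A_j$. By \eqref{lambda},
\[
\omega_a\big(\Theta_j^0(t,g,e)\big)\le\dist(g,\G)+(C_1+0.9A_j)|e|\le\omega_j(t,g,e),
\]
which proves the claim.

Let $C_2\ge1$ bound the product of the Lipschitz constant of $\omega_a$ and the Lipschitz constant of $\Theta$ in each error argument. For each $a$ choose a smooth compactly supported cutoff $\tilde\chi_a$ that equals one near $E_a$, and on whose support $\Gamma_a$ is defined with values in $\Omega_a(\rho_0/2)$. Finally fix $\eps_0>0$ such that $2A\eps_0<\rho_0$, $12C_2\eps_0\le\rho_0$, and $\tilde\chi_a=1$ at all triples with $t_j\in I_j$, $g\in\G$ and errors $|e_j|\le2\eps_0$.

\section*{S.2. Proof of Lemma \ref{stab}}

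The left side of the asserted inequality is at most $4\,\mathrm{diam}(\M)\,d(\mu,\mu')$. By enlarging $C_0$, we may therefore assume that $k\tau$ is below any prescribed positive constant. We will use the elementary bound
\begin{equation}\label{expbound}
\exp(-x/\tau)\le(k\tau/x)^k,\qquad x>0 .
\end{equation}

\medskip\noindent\textbf{Step 1. Truncation.} Let $\xi,\xi'$ be the error fields of $K,K'$, and write $\|\xi\|=\|\xi\|_{m_k,\UU}$. Replace $\xi$ by
\[
\xi\mathbf 1\{\|\xi\|\le\eps_0\}-\E\big[\xi\mathbf 1\{\|\xi\|\le\eps_0\}\big].
\]
The new field is centered and has norm at most $\min(2\eps_0,\|\xi\|+\tau)$. Outside an event of probability at most $2\exp(-\eps_0/\tau)$, it differs from $\xi$ by at most $\E[\|\xi\|\mathbf 1\{\|\xi\|>\eps_0\}]\le C\exp\{-\eps_0/(2\tau)\}$. The functions defining $\|\cdot\|_*$ are uniformly bounded and Lipschitz. By \eqref{expbound}, generating the observations with the new field changes $Q$ by at most $C(Ck\tau)^k$.

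We treat $\xi'$ in the same way. From now on both fields are centered and satisfy $\|\xi\|\le2\eps_0$ and $\E\exp(\|\xi\|/\tau)\le6$. We write $\Delta=\|Q-Q'\|_*$ for the truncated fields.

\medskip\noindent\textbf{Step 2. Two discrepancies.} For a function $\psi(t,g,e)$ put
\[
L_a(\psi)=\iint\E\big[\psi\big(t,g,\xi(\gamma_g(t))\big)-\psi\big(t,g,\xi'(\gamma_g(t))\big)\big]\,F_a(dt)\,\sigma'(dg).
\]
The arguments of $\psi$ lie in $\Omega_a(\rho_0)$. Since the fields are centered, $L_a$ vanishes on functions that are affine in $e$. For $\rho_0\le\rho\le10\rho_0$ define
\begin{align*}
U(m,\rho)&=\sup\Big\{\Big|\int\phi\,d(\sigma-\sigma')\Big|:\ \|\phi\|_{m,\Omega_*(\rho)}\le1\Big\},\\
V(m,\rho)&=\max_a\,w_a^{-1}\sup\big\{|L_a(e^\top Be)|:\ \|B\|_{m,\Omega_a(\rho)}\le1\big\}.
\end{align*}
Here $B=B(t,g,e)$ is matrix-valued, and it may be taken symmetric. The quantity $U$ compares the latent laws, and $V$ compares the error laws. Both are nonincreasing in $m$ and $\rho$, and $U\le2$, $V\le C\tau^2$.

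Suppose $\|f\|_{m,\Omega_j(\rho+\eps)}\le1$. Expand $f$ in $e$ about $0$ with integral remainder, keeping the affine part if $f$ is scalar and the constant part if $f$ is a vector. The maps $(t,g,e)\mapsto(t,g,ue)$, $0\le u\le1$, preserve $\Omega_j(\rho)$. Rules (N1)--(N3) therefore give, in the two cases,
\begin{equation}\label{taylor}
|L_j(f)|\le C\eps^{-2}V(m-2,\rho),\qquad |L_j(f^\top e)|\le C\eps^{-1}V(m-2,\rho).
\end{equation}

\medskip\noindent\textbf{Step 3. A replacement identity.} Let $q\le m\le m_k$, $3\rho_0\le\rho\le10\rho_0$ and $0<\eps\le\rho_0$. Fix $a$ with partners $b,c$. For $j=a,b,c$, draw times $t_j\sim F_j$ and copies $\xi_j,\xi_j'$ of the two fields, all independent. Let $S$ be the sum of the norms of these six fields, and put
\[
\rho'=\rho-C_2S-\eps .
\]
Since $C_2S\le\rho_0$, we have $\rho'\ge\rho_0$.

Let $\Theta_*(g)$ be $\Theta$ with $e_j=\xi_j(\gamma_g(t_j))$ for all three $j$. For $j\in\{a,b,c\}$, let $\Theta_j(t,g,e)$ be $\Theta$ with $(t_j,e_j)=(t,e)$ and with the other errors filled in as follows: $e_i=\xi_i'(\gamma_g(t_i))$ if $i$ precedes $j$ in the list $(a,b,c)$, and $e_i=\xi_i(\gamma_g(t_i))$ if $i$ follows $j$. Given $\psi$ on the real points of $\Omega_a(\rho)$, consider the function of three observations
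\[
f_\psi=\tilde\chi_a\cdot(\psi\circ\Gamma_a)\prod_{j=a,b,c}\frac{\chi_j(t_j)}{\int\chi_j\,dF'} .
\]
We pass from $Q$ to $Q'$ by changing $\sigma$ to $\sigma'$ and then changing the three fields one at a time. This gives
\begin{equation}\label{identity}
\int f_\psi\,d(Q-Q')=\E\int\psi\circ\Theta_*\,d(\sigma-\sigma')+\sum_{j=a,b,c}\E\,L_j(\psi\circ\Theta_j).
\end{equation}
By Cauchy's estimates, the derivatives of $\psi$ up to order $q$ are bounded by $C\|\psi\|_{m,\Omega_a(\rho)}$ at the real points of $\Omega_a(\rho_0/2)$. Hence the left side of \eqref{identity} is at most $C\Delta\|\psi\|_{m,\Omega_a(\rho)}$ in absolute value.

Let $j\in\{*,a,b,c\}$. Replacing the fields by optimal substitutes produces a substitute for $\Theta_j$ at any real point. It differs from $\Theta_j^0$ by at most $CS$, so
\begin{equation}\label{close}
\|\Theta_j-\Theta_j^0\|_{m,\Omega_j(10\rho_0)}\le CS .
\end{equation}
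By \eqref{invariant} and the choice of $C_2$, this substitute and its convex combinations with $\Theta_j^0$ map $\Omega_j(\tilde\rho-C_2S)$ into $\Omega_a(\tilde\rho)$ for every $\tilde\rho\le10\rho_0$. Consequently, if $\|f\|_{m,\Omega_a(\rho)}\le1$, then
\begin{equation}\label{comp}
\|f\circ\Theta_j\|_{m,\Omega_j(\rho'+\eps)}\le1,\qquad \|f\circ\Theta_j-f\circ\Theta_j^0\|_{m-1,\Omega_j(\rho')}\le CS/\eps .
\end{equation}
The first bound is (N3). For the second, integrate $\nabla f$ along the segment from $\Theta_j^0$ to $\Theta_j$, and use \eqref{close} and $\|\nabla f\|_{m-1,\Omega_a(\rho-\eps)}\le C/\eps$.

\medskip\noindent\textbf{Step 4. Two inequalities.} Write $U'=U(m-2,\rho')$ and $V'=V(m-2,\rho')$. These are random through $S$.

First take $\psi(t,g,e)=\phi(g)$ with $\|\phi\|_{m,\Omega_*(\rho)}\le1$. Then $\psi\circ\Theta_*^0=\phi$. In \eqref{identity}, apply the second bound of \eqref{comp} to the first term on the right. Apply the first bound of \eqref{comp} and \eqref{taylor} to the other terms. We obtain
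\begin{equation}\label{Uineq}
U(m,\rho)\le C\Delta+C\,\E\big[(S/\eps)\,U'+\eps^{-2}V'\big].
\end{equation}

Next take $\psi=e^\top Be$ with $B$ symmetric and $\|B\|_{m,\Omega_a(\rho)}\le1$. By \eqref{close}, the residual component of $\Theta_*$ has norm at most $CS$. The first term on the right of \eqref{identity} is therefore at most $C\,\E[S^2U']$ in absolute value. For $j=a,b,c$, the residual component of $\Theta_j$ is $\Lambda_je+v_j$, where $v_j$ has norm at most $CS$. With $B_j=B\circ\Theta_j$ and $B_j^0=B\circ\Theta_j^0$,
\[
\psi\circ\Theta_j=e^\top\Lambda_j^\top B_j^0\Lambda_je+e^\top\Lambda_j^\top(B_j-B_j^0)\Lambda_je+2v_j^\top B_j\Lambda_je+v_j^\top B_jv_j .
\]
By \eqref{comp} and \eqref{taylor}, the values of $|L_j|$ on the last three terms are at most $C(S/\eps)V'$, $C(S/\eps)V'$ and $C(S/\eps)^2V'$.

For $j=a$ the first term is $\psi$ itself. For $j=b,c$, relations \eqref{lambda} and \eqref{invariant} give $\|\Lambda_j^\top B_j^0\Lambda_j\|_{m,\Omega_j(\rho)}\le\bar\lambda_{aj}^2$, with no loss in $m$ or $\rho$. By \eqref{contract}, these two terms together contribute at most $0.81\,w_aV(m,\rho)$. Hence
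\[
|L_a(\psi)|\le C\Delta+0.81\,w_aV(m,\rho)+C\,\E\big[S^2U'+(S/\eps+S^2/\eps^2)V'\big].
\]
Divide by $w_a$ and take the supremum over $B$ and $a$. Since $V$ is finite, the term $0.81\,V(m,\rho)$ can be moved to the left, and
\begin{equation}\label{Vineq}
V(m,\rho)\le C\Delta+C\,\E\big[S^2U'+(S/\eps+S^2/\eps^2)V'\big].
\end{equation}

\medskip\noindent\textbf{Step 5. Iteration.} Put
\[
\eps=\rho_0/k,\qquad \eta=\tau/\eps,\qquad N=S/\tau,\qquad W=U+V/(\tau\eps).
\]
We may assume $\eta\le1$, so that $W\le C_3$ for a constant $C_3$. Inequalities \eqref{Uineq} and \eqref{Vineq} combine to
\begin{equation}\label{Wineq}
W(m,\rho)\le\frac{C_4\Delta}{\tau\eps}+C_4\eta\,\E\big[(1+N)^2\,W(m-2,\rho-\eps-C_2S)\big].
\end{equation}
As $\E\exp(N)\le6^6$, there is a constant $C_5\ge C_4\E[(1+N)^2\exp(N/2)]$. We may assume $C_5\eta\le1/2$. We claim that for $i=0,\dots,k$ and $|u|\le\rho_0$,
\begin{equation}\label{induct}
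W(q+2i,\,3\rho_0+i\eps+u)\le\frac{2C_4\Delta}{\tau\eps}+C_3(C_5\eta)^i+C_3\exp\Big(-\frac{u}{2C_2\tau}\Big).
\end{equation}
If $i=0$ or $u\le0$, this follows from $W\le C_3$. Otherwise apply \eqref{Wineq}, and use the claim for $i-1$ at the point $u-C_2S\in[-\rho_0,\rho_0]$. This shift multiplies the exponential term by $\exp(N/2)$. The left side of \eqref{induct} is thus at most
\[
\frac{C_4\Delta}{\tau\eps}+C_5\eta\Big\{\frac{2C_4\Delta}{\tau\eps}+C_3(C_5\eta)^{i-1}+C_3\exp\Big(-\frac u{2C_2\tau}\Big)\Big\},
\]
and the claim follows by induction.

Take $i=k$ and $u=\rho_0$. By \eqref{expbound} and $\tau\le\eps\le1$, with $\kappa=(Ck\tau)^k$,
\[
V(q+2k,5\rho_0)\le C(\Delta+\kappa),\qquad U(q+2k,5\rho_0)\le C(\tau^{-2}\Delta+\kappa).
\]
To remove the factor $\tau^{-2}$, return to \eqref{Uineq} with $\eps=\rho_0$. By monotonicity and $\E S\le C\tau$,
\[
U(m,\rho)\le C\big\{\Delta+\tau\,U(m-2,\rho-2\rho_0)+V(m-2,\rho-2\rho_0)\big\}.
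\]
Two applications give $U(m_k,9\rho_0)\le C(\Delta+\kappa)$.

Finally let $\phi(g)=d^2(\mu,\nu_l)-d^2(\mu',\nu_l)$. Integrating $\nabla_\mu d^2$ along the geodesic from $\mu'$ to $\mu$ shows that $\phi$ is holomorphic on $\Omega_*(9\rho_0)$ and bounded there by $C\,d(\mu,\mu')$. Together with Step 1, this proves the lemma. \qed

\section*{S.3. Proofs of Theorem \ref{main} and Corollary \ref{rates}}

Let $K_n$ be the true perturbation law. Put $K^\circ=K_n$ if $K_n\in\K(k,\tau)$. Otherwise let $K^\circ$ be the law of the identity map, which belongs to $\K(k,\tau)$. We first show that
\begin{equation}\label{crit}
\mathcal C_n(g_1,\dots,g_n,K^\circ)=O_P(n^{-1/2}+\beta_n).
\end{equation}
Split $\delta_{O_i}-\Pi(g_i,K^\circ,\hat F)$ into three differences, and recall that the $Z_{iu}$ are bounded.

The terms $Z_{iu}\{\delta_{O_i}-\Pi(g_i,K_n,F)\}$ are independent, centered and bounded in a Hilbert space. Their average has mean squared norm $O(1/n)$.

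The difference $\Pi(g_i,K_n,F)-\Pi(g_i,K^\circ,F)$ is zero if $K^\circ=K_n$. Otherwise put $x_j=\gamma_{g_i}(T_{ij})$. Uniformly over $f$ in the unit ball of $H^q$, the change in $f$ when the $x_j$ are replaced by the $Y_{ij}$ is a linear form in the vectors $\Log_{x_j}Y_{ij}$, plus $O(\sum_jd^2(x_j,Y_{ij}))$. The linear form has mean zero given $g_i$ and the times. So this difference has expected norm at most $C\beta_n$.

For fixed $g$, the difference $\Pi(g,K^\circ,\hat F)-\Pi(g,K^\circ,F)$ has the form $n^{-3}\sum_{i_1,i_2,i_3}H(T_{i_11},T_{i_21},T_{i_31})$, where $H$ is Hilbert-valued, uniformly bounded and centered under $F^{\otimes3}$. In the expected squared norm, the terms with six distinct indices vanish, and there are $O(n^5)$ others. The expected norm is thus $O(n^{-1/2})$ uniformly in $g$. Since $\hat F$ is independent of the $g_i$, this proves \eqref{crit}.

The fitted value of $\mathcal C_n$ also satisfies \eqref{crit}. Define
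\[
\sigma=\frac1n\sum_i\hat s(Z_i,z)\,\delta_{g_i},\qquad \sigma'=\frac1n\sum_i\hat s(Z_i,z)\,\delta_{\hat g_i},\qquad \tilde M_l(\mu)=\int d^2(\mu,\nu_l)\,d\sigma .
\]
The function $\hat s(\cdot,z)$ is affine, and its coefficients are within $O_P(n^{-1/2})$ of those of $s(\cdot,z)$. Hence $\sigma$ and $\sigma'$ have total variation $O_P(1)$, and the triangle inequality gives
\[
\Big\|\int\Pi(g,K^\circ,\hat F)\,d\sigma-\int\Pi(g,\hat K,\hat F)\,d\sigma'\Big\|_*=O_P(n^{-1/2}+\beta_n).
\]
With probability tending to one, $\hat F\in\mathcal N$. We apply Lemma \ref{stab} after dividing both measures by a common bound for their total variations. It shows that $\hat M_l-\tilde M_l$ has Lipschitz constant $O_P(r_n)$ on $\M$, where $r_n=n^{-1/2}+(C_0k\tau)^k+\beta_n$.

After multiplication by a fixed cutoff that equals one near $\M$, the functions $d^2(\cdot,\nu)$, $\nu\in\M_0$, form a bounded subset of $H^q(\R^D)$. This space embeds in $C^1$. The variance bound for Hilbert-valued averages and the bound for $\hat s-s$ show that $\tilde M_l-M_l$ has Lipschitz constant $O_P(n^{-1/2})$. By (R) and \eqref{est},
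\[
c_R\,d^2(\hat\zeta_l,\zeta_l)\le(M_l-\hat M_l)(\hat\zeta_l)-(M_l-\hat M_l)(\zeta_l)\le O_P(r_n)\,d(\hat\zeta_l,\zeta_l).
\]
All the bounds used have the stated uniformity, so Theorem \ref{main} follows.

For parts (i) and (iii) of the corollary, note that $k\tau\le c_0$ implies $(C_0k\tau)^k\le3^{-k}$. We have $\beta_n=0$ in (i) and $\beta_n=O(\alpha_n^2)$ in (iii). For (ii), multiply $\xi$ by a fixed cutoff supported in the interior of $\M$ and equal to one at the real points of $\UU$. The Landau--Kolmogorov inequality $\|f\|_{C^m}\le C_m\|f\|_{C^0}^{1/2}\|f\|_{C^{2m}}^{1/2}$ gives $\|\xi\|_{m_k,\UU}=O(\alpha_n^{1/2})$ for fixed $k$. Thus $K_n\in\K(3J,\alpha_n^{1/3})$ for large $n$, and $(C_0k\tau)^k=O(\alpha_n^J)$. \qed

\section*{S.4. Proof of Theorem \ref{lower}}

Use normal coordinates at the center of the caps, which we call the pole. Let $\Rot_u$ be the rotation about the pole by the angle $u$. Distances in $\M$ are at most $2\pi/5$, so the Hessian of $d^2(\cdot,y)$ lies between a positive constant and $2$. Every Fr\'echet function on $\M$ therefore satisfies (R) with a common constant, and an interior critical point is its unique minimizer.

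\medskip\noindent\textbf{Step 1. A concentrated trigonometric density.} We construct a fast decreasing polynomial in the sense of Ivanov and Totik (1990). The function $D_N(u)=\{\sin(Nu/2)/(N\sin(u/2))\}^2$ is a nonnegative trigonometric polynomial of degree less than $N$. On $[-\pi,\pi]$,
\[
1-N^2u^2\le D_N(u)\le\min\{1,\pi^2/(Nu)^2\}.
\]
For $L=2^J$ put $f=\prod_{j=0}^J(D_{L/2^j})^{2^j}$. This has degree at most $(J+1)L$. Also $f(u)\ge1-2L^2u^2$, so $\int_{-\pi}^\pi f\ge1/(2L)$. If $2\pi/L\le|u|\le\pi$, choose $j$ with $2^j\le L|u|/(2\pi)<2^{j+1}$. The $j$th factor gives $f(u)\le4^{-2^j}\le4^{-L|u|/(4\pi)}$. Let $\vartheta$ have density proportional to $f$ on $[-\pi,\pi]$. Then $L|\vartheta|$ has exponential tails, uniformly in $L$.

\medskip\noindent\textbf{Step 2. A centered perturbation.} Put $H_u(x,v)=\Log_x(\Rot_u\Exp_xv)$, so that $H_0(x,v)=v$. For small $r$ and all $|u|\le\pi$, this map is holomorphic for $\dist(x,\M_0)<2r$ and $|v|<2r$. On that set, $H_u(x,v)-v$ and its derivative in $v$ are bounded by $C|u|$.

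For large $L$, the map $v\mapsto v-\E H_\vartheta(x,v)$ is therefore a contraction of $\{|v|\le r\}$. Its fixed point $v(x)$ is holomorphic on $\UU$, is real for real $x$, and satisfies $|v(x)|\le C/L$. By uniqueness, it is equivariant under the rotations. Define $\PP(x)=\Rot_\vartheta\Exp_xv(x)$ for real $x\in\UU$, and $\PP(x)=x$ elsewhere. For large $L$ this maps $\M$ into $\M$. On $\UU$ its error field is $\xi(x)=H_\vartheta(x,v(x))$, which is centered. So $\PP$ is a perturbation map.

Moreover, $\sup_\UU|\xi|\le C(|\vartheta|+1/L)$. Let $L$ be the smallest power of two above $C'/\alpha$. For a sufficiently large constant $C'$, the perturbation is then analytic of size $\alpha$.

\medskip\noindent\textbf{Step 3. Two latent laws.} Let $x_0$ be at distance $\theta=\pi/24$ from the pole. We use constant geodesics $\nu_{10}=\nu_{11}=X$ with $X$ independent of $Z_1$, so that $M_l(\mu)=\E d^2(\mu,X)$. Under the first law, $X$ equals $\Rot_\varphi x_0$ or its geodesic reflection through $x_0$, each with probability $1/2$, and $\varphi$ is uniform. Then $X\in\M_0$, and its Fr\'echet mean is $x_0$.

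The second law differs only in the unreflected half, where $\varphi$ has density $(1+\cos\ell\varphi)/(2\pi)$ with $\ell=\bar m(J+1)L+1$. In this half the responses are $\Rot_{\varphi+\vartheta_j}\Exp_{x_0}v(x_0)$. Given $\varphi$, the joint density of the angles $u_j=\varphi+\vartheta_j$ modulo $2\pi$ is proportional to $\prod_jf(u_j-\varphi)$. As a function of $\varphi$, this has degree less than $\ell$ and is orthogonal to $\cos\ell\varphi$. The two laws thus generate the same distribution of the data.

\medskip\noindent\textbf{Step 4. Separation.} Let $w$ be the unit tangent vector at $x_0$ that points to the pole. Put $\varrho=d(x_0,\Rot_\varphi x_0)$ and $y=\sin^2(\varrho/2)=\sin^2\theta\sin^2(\varphi/2)$. Then
\[
\langle\Log_{x_0}\Rot_\varphi x_0,w\rangle=2y\cot\theta\,\frac{\varrho}{\sin\varrho}=2\cot\theta\sum_{j\ge0}b_j\,y^{j+1},\qquad b_j=\frac{4^j}{(2j+1)\binom{2j}j}\ge\frac1{2j+1},
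\]
by the power series of $\varrho/\sin\varrho=\arcsin(\sqrt y)/\sqrt{y(1-y)}$. The average of $\sin^{2j}(\varphi/2)\cos\ell\varphi$ over the circle is $(-1)^\ell4^{-j}\binom{2j}{j-\ell}$ for $j\ge\ell$, and zero for $j<\ell$. All terms of the series thus contribute with the same sign. Keeping only the term $y^\ell$, we find under the second law that
\[
|\langle\operatorname{grad}M_l(x_0),w\rangle|=2\,|\E\langle\Log_{x_0}X,w\rangle|\ge\frac{2\cot\theta}{2\ell-1}\Big(\frac{\sin^2\theta}4\Big)^\ell\ge\exp(-C\ell).
\]
If the minimizer of $M_l$ is interior, the Hessian bound places it at distance at least $\frac12\exp(-C\ell)$ from $x_0$. If it is on the boundary, the distance is at least $\pi/5-\theta$. Since $\ell\le C\bar m\,\alpha^{-1}\log(1/\alpha)$, the theorem follows. \qed

\section*{S.5. Proof of Theorem \ref{general}}

We treat $l=0$; the other endpoint follows by reversing time. Let $\mathfrak P$ be the compact space of probability measures on $\M$. For a law $\Xi$ on $\mathcal S\times\mathfrak P$, put $Q_\Xi=\int\delta_{z'}\otimes P^{\otimes4}\,\Xi(dz',dP)$. Let $\Xi_0$ be the law of $(Z_1,K_X)$, where $X=\nu_{10}$.

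\medskip\noindent\textbf{Step 1. Identification.} We show that $Q_\Xi=Q_{\Xi_0}$ implies $\Xi=\Xi_0$. The two covariate marginals agree, so we condition on the covariate and omit it from the notation. For $f\in C(\M)$ write $Pf=\int f\,dP$ and $Kf(x)=K_xf$. By injectivity and the Hahn--Banach theorem, the functions $Kf$ are dense in $C(\M)$.

Define $\mathcal J(Kf)$ to be the function $P\mapsto Pf$. We have $\int(Pf)^4\,d\Xi=\E[Kf(X)^4]$. Hence $\mathcal J$ is well defined and extends to a bounded linear map from $C(\M)$ to $L^4(\Xi)$. It satisfies $\mathcal J1=1$ and, by continuity,
\[
\int\prod_{j=1}^4\mathcal Ju_j\,d\Xi=\E\prod_{j=1}^4u_j(X),\qquad u_1,\dots,u_4\in C(\M).
\]
Expanding the square now gives $\int\{\mathcal J(uv)-\mathcal Ju\,\mathcal Jv\}^2\,d\Xi=0$. So $\mathcal J$ is multiplicative. For any finite number of functions $f_j\in C(\M)$ it follows that
\[
\int\prod_jPf_j\,d\Xi=\int\mathcal J\Big(\prod_jKf_j\Big)d\Xi=\E\prod_jKf_j(X)=\int\prod_jPf_j\,d\Xi_0 .
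\]
The Stone--Weierstrass theorem yields $\Xi=\Xi_0$.

\medskip\noindent\textbf{Step 2. Estimation.} Select the $\lceil\sqrt n\rceil$ subjects with the smallest $\max_{j\le4}T_{ij}$, breaking ties by index. Let $\hat Q$ be the empirical law of their $(Z_i,Y_{i1},\dots,Y_{i4})$. Since $0$ is in the support of $F$, the largest selected time tends to zero almost surely. Given the times, the selected subjects are independent. Also $d(\gamma_g(t),\nu_0)\le t\,\mathrm{diam}(\M)$, and $x\mapsto K_x$ is uniformly continuous. Chebyshev's inequality shows that $\hat Q\to Q_{\Xi_0}$ weakly in probability.

Let $\hat\Xi$ minimize the Prokhorov distance between $Q_\Xi$ and $\hat Q$. The map $\Xi\mapsto Q_\Xi$ is continuous on a compact set, so Step 1 gives $\hat\Xi\to\Xi_0$ in probability.

Let $\mathrm{bar}(P)$ be a measurable choice of Fr\'echet mean of $P$. By compactness, it is continuous at every $P$ with a unique mean. This includes each $K_x$, and $\mathrm{bar}(K_x)=x$. Therefore
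\[
\int\hat s(z',z)\,d^2\big(\mu,\mathrm{bar}(P)\big)\,\hat\Xi(dz',dP)\longrightarrow M_0(\mu)
\]
in probability for every $\mu$. The convergence is uniform in $\mu$, because these functions have Lipschitz constants $O_P(1)$ on the compact space $\M$. Since $M_0$ is continuous and has a unique minimizer, any minimizer of the left side converges to $\zeta_0(z)$ in probability. \qed

\end{document}
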